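# Polylogarithmic Regret for Almost Every Bandit with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit whose reward is bilinear in the action and a hidden state, where the actions drive the state through an unknown stable linear system. Against the best open-loop action sequence, Choi et al. (2025) obtained regret $\tilde O(T^{2/3})$, and Hwang et al. (2026) lowered this to $\tilde O(\sqrt T)$. We give one algorithm whose regret is $O(\log^3T)$ for Lebesgue-almost every system, in all dimensions, and $\tilde O(\sqrt T)$ for every system. No suboptimality gap, periodicity or excitation condition is assumed. The main step shows that, at almost every system, a unit of information can always be obtained for a bounded amount of regret. We also prove two lower bounds. Logarithmic regret is necessary on an open set of systems. Moreover, every algorithm has regret above $\sqrt T/\log^3T$ infinitely often on some fixed system, so the exceptional null set cannot be removed.

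## 1 Introduction

In recommendation and advertising, a decision changes the user who receives it, and so changes the value of later decisions. Choi et al. (2025) model this effect by a hidden linear system:

$$r_t=u_t^\top Cx_t+z_t,\qquad x_{t+1}=Ax_t+Bu_t+w_t.\tag{1}$$

The learner picks $u_t\in[-1,1]^p$ and observes only the reward $r_t$. The state $x_t\in\mathbb R^n$, the noises $w_t,z_t$ and the system $\theta=(A,B,C)$ are hidden. Their main theorem bounds the regret of explore-then-commit by $\tilde O(T^{2/3})$. The best subsequent bound is $\tilde O(\sqrt T)$, due to Hwang et al. (2026).

We ask whether a typical system can be learned faster. A linear bandit has polylogarithmic regret when a gap separates its best extreme action from the others (Dani et al., 2008), but has regret of order $\sqrt T$ on a ball (Rusmevichientong and Tsitsiklis, 2010). In (1), the average rewards of suboptimal action sequences come arbitrarily close to the optimum, so there is no gap. The optimal sequence may be aperiodic, and playing it need not identify the system.

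Our analysis separates two cases. If an aperiodic action process is optimal, playing it reveals every parameter that affects the optimum locally. If only periodic processes are optimal, a departure from periodicity can become profitable only through an error in the eigenvalues of $A$, and such departures reveal those eigenvalues. Both statements hold outside a null set of systems. An algorithm that minimizes regret per unit of information exploits both without knowing which case applies.

**Contributions:**

- **Regret:** One algorithm has regret $O(\log^3T)$ for almost every system and $O(\sqrt T\log^{3/2}T)$ uniformly (Theorem 2). For each fixed system, these rates are attainable without knowing $n$ (Corollary 3).
- **Structure:** At almost every system, some action process has regret at most a constant times its *squared* prediction error (Theorem 4).
- **Lower bounds:** The logarithm cannot be removed in general, and "almost every" cannot be replaced by "every" (Theorem 7).

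**Organization:** §2 sets up the problem. §3 gives the algorithm and its guarantee, and §4 states the structural theorem. §5 derives the regret bound, and §6 gives the lower bounds. §7 covers related work and §8 concludes. The remaining proofs are in the appendix.

**Notations:** We write $\|x\|_V^2=x^\top Vx$ and use $\otimes$ for the Kronecker product. The set $\mathcal S\subset\mathbb R^{n^2+2np}$ consists of all triples $(A,B,C)$ in which $A$ has spectral radius below one. "Almost every" refers to Lebesgue measure on $\mathcal S$. In §2–§5, constants in $O(\cdot)$ depend only on $n$, $p$ and the constants of Assumption 1. Those in $O_\theta(\cdot)$ may also depend on $\theta$.

## 2 Problem Formulation

The system (1) starts at $x_0=0$ and runs for $t=0,\dots,T-1$, where $T\ge3$.

**Assumption 1.** (a) For known constants $\kappa$, $\phi$ and $\rho\in(0,1)$, the system lies in the compact set

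$$\Theta=\Theta_n:=\{(A,B,C):\ \|B\|,\|C\|\le\kappa,\ \ \|A^k\|\le\phi\rho^k\text{ for all }k\ge0\}.$$

(b) The sequences $(w_t)$ and $(z_t)$ are independent of each other. Each is i.i.d., centered and sub-Gaussian, with known variance proxies $\sigma_w^2I$ and $\sigma_z^2>0$.

Every point of $\mathcal S$ has a neighborhood contained in such a set $\Theta$.

### 2.1 Objective, Action Set, and Regret

Let $G_k=CA^{k-1}B$ be the Markov parameters, and let $m_t=\sum_{k=1}^tu_t^\top G_ku_{t-k}$ be the noiseless reward. We keep the benchmark of Choi et al. (2025):

$$\mathrm{OPT}_T(\theta)=\max_{u_0,\dots,u_{T-1}\in[-1,1]^p}\sum_{t<T}m_t,\qquad R_T(\theta)=\mathrm{OPT}_T(\theta)-\mathbb E\sum_{t<T}r_t.$$

The objective is affine in each coordinate, so the maximum is attained on $\mathcal U=\{-1,+1\}^p$. We call elements of $\mathcal U$ *letters* and finite sequences of letters *words*.

### 2.2 Optimal Stationary Actions

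For a two-sided sequence $u\in\Omega:=\mathcal U^{\mathbb Z}$, put

$$x_t(u)=\sum_{k\ge1}A^{k-1}Bu_{t-k},\qquad f_t(\theta,u)=u_t^\top Cx_t(u),\qquad f_\theta=f_0(\theta,\cdot).$$

A *law* is a shift-invariant probability measure on $\Omega$. It is *periodic* if it is uniform on the shifts of one periodic sequence. For a law $\nu$, define

$$J_\nu(\theta)=\int f_\theta\,d\nu,\quad J=\max_\nu J_\nu,\quad\Delta_\nu=J-J_\nu,\quad I_\nu(\theta,\theta')=\int(f_\theta-f_{\theta'})^2d\nu.$$

Thus $\Delta_\nu$ is the regret per round, and $I_\nu$ is the information per round for separating two systems.

A law is *optimal* for $\theta$ if $\Delta_\nu(\theta)=0$. Optimal laws exist by compactness, and almost all of their ergodic components are optimal. Every ergodic law has a *typical sequence*: a point of its support along which the forward averages of all continuous functions converge to their integrals.

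**Proposition 1.** *Let $c_0=2p\sum_kk\|G_k\|$ and $N\ge1$.*

*(a) Every $u\in\Omega$ satisfies $\sum_{t=0}^{N-1}f_t(\theta,u)\le NJ(\theta)+c_0$.*

*(b) If $u$ is in the support of an optimal law, this sum is at least $NJ(\theta)-c_0$.*

*(c) $|\mathrm{OPT}_T(\theta)-TJ(\theta)|\le2c_0$.*

These facts are standard in ergodic optimization (Jenkinson, 2019). Appendix A gives a proof.

## 3 Main Result: Information-Directed Blocks

The algorithm alternates between estimating the system and committing to a block of actions. All blocks carry about the same amount of information, and the algorithm selects the cheapest mixture of them.

> **Algorithm 1: Information-Directed Blocks**
>
> Start with an empty set $\mathcal I$ of recorded rounds. Repeat until round $T$:
>
> **I. Estimation Phase**
> 1. Compute $V$ and the confidence set $\mathcal C$ by (2).
>
> **II. Commit Phase**
>
> 2. Find a distribution $\lambda$ over blocks that attains (3).
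> 3. Draw a block from $\lambda$ and play it.
> 4. Add its rounds, except the first $L$, to $\mathcal I$.

### 3.1 Estimation Phase

Set $L=\lceil2\log T/\log(1/\rho)\rceil$ and $D=p^2L$. We use the features and parameter vector of Sattar et al. (2025):

$$\tilde u_t=(u_{t-1};\dots;u_{t-L})\otimes u_t\in\{\pm1\}^D,\qquad g_\theta=\mathrm{vec}[G_1\ \cdots\ G_L].$$

Then $f_t(\theta,u)=g_\theta^\top\tilde u_t+O(T^{-2})$ on $\Theta$. Let $\Theta^{\rm net}\subset\Theta$ be a $T^{-2}$-net with $\log|\Theta^{\rm net}|=O(\log T)$. Let $\hat\theta$ minimize $\sum_{t\in\mathcal I}(r_t-g_{\theta'}^\top\tilde u_t)^2$ over $\theta'\in\Theta^{\rm net}$, and put

$$V=D\,I+\sum_{t\in\mathcal I}\tilde u_t\tilde u_t^\top,\qquad\mathcal C=\{\theta'\in\Theta^{\rm net}:\|g_{\theta'}-g_{\hat\theta}\|_V^2\le\beta\}.\tag{2}$$

Here $\bar\sigma^2=\sigma_z^2+p\kappa^2\phi^2\sigma_w^2/(1-\rho)^2$ and

$$\beta=16\bar\sigma^2\log(T^2|\Theta^{\rm net}|)+8+4D\max_{\theta'\in\Theta}\|g_{\theta'}\|^2=O(\log T).$$

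### 3.2 Commit Phase

Let $\varepsilon=(\log T)^2/T\in[1/T,1]$. A *block* is a word $b=(v_{-L},\dots,v_{N-1})$ in which $N$ is the first index at which the *weight*

$$\sum_{t=0}^{N-1}\big(\|\tilde v_t\|_{V^{-1}}^2+\varepsilon\big)$$

reaches one. The first $L$ letters are a warm-up. Every block has $N\le T$ and weight at most 3, so there are finitely many blocks.

The loss of $b$ under $\theta'$ is $\ell(b,\theta')=NJ(\theta')-\sum_{t=0}^{N-1}g_{\theta'}^\top\tilde v_t$. The learner solves the finite game

$$\mathrm{price}=\min_\lambda\max_{\theta'\in\mathcal C}\ \mathbb E_{b\sim\lambda}\,\ell(b,\theta').\tag{3}$$

Like the two earlier regret theorems, ours assumes exact optimization. We make no claim about running time.

### 3.3 Regret Guarantee

**Theorem 2.** *Let $n,p\ge1$. There is a function $K:\Theta\to[1,\infty]$, finite almost everywhere and independent of $T$, such that under Assumption 1, Algorithm 1 satisfies*

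$$R_T(\theta)\le O\Big(\min\big\{K(\theta)\log^3T,\ \sqrt T\log^{3/2}T\big\}\Big)\qquad\text{for every }\theta\in\Theta.$$

The proof is in §5. It gives the same bound for the nonnegative pseudo-regret $\mathrm{OPT}_T-\mathbb E\sum_tm_t$, so the improvement does not come from exploiting the process noise.

Algorithm 1 uses the state dimension $n$. A short initial experiment removes this requirement (Appendix C.3).

**Corollary 3.** *There is a policy that does not know $n$ and has regret $O_\theta(\sqrt T\log^{3/2}T)$ for every $n$ and every $\theta\in\Theta_n$. For every $n$ and almost every $\theta\in\Theta_n$, its regret is $O_\theta(\log^3T)$.*

## 4 Main Result: The Price of Information

Optimism finds a law whose regret is at most the square root of its information, which leads to $\sqrt T$ regret. The next theorem removes the square root.

**Theorem 4.** *For almost every $\theta\in\Theta$ there is $K(\theta)\in[1,\infty)$ with the following property. For every nonempty finite set $\mathcal C\subset\Theta$, some ergodic law $\nu$ satisfies*

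$$\max_{\theta'\in\mathcal C}\Delta_\nu(\theta')\le K(\theta)\max_{\theta'\in\mathcal C}I_\nu(\theta,\theta').\tag{4}$$

We set $K=\infty$ on the exceptional set. The proof is in Appendix B. If $\mathcal C$ contains a system far from $\theta$, uniformly random actions satisfy (4). Otherwise there are two cases.

Suppose some aperiodic ergodic law is optimal. A combinatorial argument shows that this law determines $A$ locally, up to a change of basis. The directions it does not determine involve only $B$ and $C$. Since $J$ is convex in each of these matrices, a density argument shows that those directions almost never affect optimality.

Suppose instead that all ergodic optimal laws are periodic. Consider a law that is optimal for a nearby system and breaks the periodic pattern with frequency $\eta$. If the eigenvalues of $A$ are uncertain by $\delta$, this law gains or loses $O_\theta(\eta\delta^2)$ relative to the periodic one. It also collects information of order at least $\eta\delta^2$, from the transients that follow the breaks.

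## 5 Regret Analysis

We now prove Theorem 2. Let $\theta^\circ\in\Theta^{\rm net}$ be a point nearest to $\theta$. On $\Theta$ we have $\|A^k-A'^k\|\le k\phi^2\rho^{k-1}\|A-A'\|$. Hence $\|f_\theta-f_{\theta^\circ}\|_\infty$ and $|J(\theta)-J(\theta^\circ)|$ are $O(T^{-2})$.

Let $b_1,\dots,b_M$ be the blocks drawn. Then $R_T=R_{1,T}+R_{2,T}+R_{3,T}$, where

$$\begin{aligned}R_{1,T}&=\mathrm{OPT}_T-\mathbb E\Big[\sum_{t<T}m_t+\sum_j\ell(b_j,\theta^\circ)\Big],\\R_{2,T}&=\mathbb E\sum_{t<T}(m_t-r_t),\\R_{3,T}&=\mathbb E\sum_j\ell(b_j,\theta^\circ).\end{aligned}$$

These terms account for the warm-ups, the noise carried between blocks, and the losses of the blocks.

**Proposition 5.** *Always $M\le\bar M$, for a deterministic $\bar M=O(\log^2T)$. With probability $1-O(T^{-2})$, every confidence set contains $\theta^\circ$.*

The proof is in Appendix C.1.

### 5.1 Upper Bounding $R_{1,T}$ and $R_{2,T}$

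Extend the played actions to the end $T'\le2T+L$ of the last block, and then arbitrarily to some $u\in\Omega$. We have $\sum_{t<T}|f_t-m_t|\le c_0/2$. Proposition 1(c), followed by Proposition 1(a) on $[T,T')$, gives

$$\mathrm{OPT}_T-\sum_{t<T}m_t\le\sum_{t=0}^{T'-1}\big(J(\theta)-f_t(\theta,u)\big)+O(1).$$

The warm-up rounds contribute $O(LM)$ to the last sum. The other rounds contribute $\sum_j\ell(b_j,\theta^\circ)+O(1)$. Hence $R_{1,T}\le O(\log^3T)$.

Let $\xi_t=\sum_{s<t}A^{t-1-s}w_s$, so that $r_t-m_t=u_t^\top C\xi_t+z_t$. The vectors $\xi_t$ are uniformly sub-Gaussian, so

$$\mathbb E\max_{t\le T}\|\xi_t\|^2=O(\log T).\tag{5}$$

Condition on the start $\tau$ of a block, the noise before $\tau$, and the block drawn. The conditional mean of $\sum(r_t-m_t)$ over this block is $\sum u_t^\top CA^{t-\tau}\xi_\tau=O(\|\xi_\tau\|)$. Hence $|R_{2,T}|=O(\bar M\sqrt{\log T})$.

### 5.2 Upper Bounding $R_{3,T}$

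**Proposition 6.** *Whenever $\theta^\circ\in\mathcal C$, the price (3) is at most $O(\min\{K(\theta)\beta,\sqrt{\beta/\varepsilon}\})$.*

The proof is in Appendix C.2. Given the history before its draw, a block has expected loss under $\theta^\circ$ at most the price if $\theta^\circ\in\mathcal C$. Its loss is $O(T)$ in any case. Therefore

$$R_{3,T}\le\bar M\cdot O\Big(\min\{K(\theta)\beta,\sqrt{\beta/\varepsilon}\}+T^{-1}\Big).$$

### 5.3 Final Regret Analysis

We have $\bar M\beta=O(\log^3T)$ and $\bar M\sqrt{\beta/\varepsilon}=O(\sqrt T\log^{3/2}T)$. Each of these two rates also bounds $R_{1,T}+R_{2,T}$ up to a constant. This proves Theorem 2. ∎

## 6 Lower Bounds

Here $w_t=0$, the $z_t$ are standard Gaussian, and $(\kappa,\phi,\rho)=(7,1,1/2)$. Policies may depend on $T$ and may use the whole cube.

**Theorem 7.** *(a) For $n=1$ and $p=2$, there is a nonempty open set $\mathcal O\subset\Theta$ with the following property. If a policy has regret $O_\theta(T^\alpha)$ throughout $\Theta$ for some $\alpha<1$, then $\liminf_TR_T(\theta)/\log T>0$ for every $\theta\in\mathcal O$.*

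*(b) For $n=p=2$ and every policy, there is a fixed $\theta\in\Theta$ such that $R_T(\theta)>\sqrt T/\log^3T$ for infinitely many $T$.*

The proof is in Appendix D. Both rates in Theorem 2 are therefore optimal in general, up to powers of $\log T$. In (b) the system does not change with $T$, so the statement is stronger than a minimax lower bound at those horizons.

## 7 Related Work

The closest work is Hwang et al. (2026). Their $\tilde O(\sqrt T)$ bound covers general compact action sets, whereas we keep the hypercube of Choi et al. (2025). We borrow their warm-up construction and their separation of the noise created inside a block from earlier noise. Block methods for finite memory appear in Clerici et al. (2024). Liu and Jia (2026) treat finite memory using the determinant argument of Abbasi-Yadkori et al. (2011), which we also use. The guarantees in these papers on memory are polynomial in $T$.

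The rule (3) is a variant of information-directed sampling (Russo and Van Roy, 2014; Kirschner and Krause, 2018). Kirschner et al. (2021) use that principle to combine logarithmic and worst-case guarantees for finitely many actions. Our confidence set follows Russo and Van Roy (2013).

In control, Lale et al. (2020) and Wang et al. (2025) obtain polylogarithmic regret by assuming that the relevant policies excite the system. That assumption fails here on an open set, as the example in Theorem 7(a) shows.

Hunt and Ott (1996) conjectured that maximizing laws of chaotic systems are typically periodic. Results of this kind are known for generic or prevalent rewards in infinite-dimensional spaces (Contreras, 2016; Gao et al., 2025; Hao et al., 2026). They do not cover a prescribed finite-dimensional family such as $\{f_\theta\}$, and we neither prove nor use typical periodicity. Gao et al. also use second-order regularity of the optimal value. The affine hulls in Lemma 3 are related to the linear hull of a weighted automaton (Bell and Smertnig, 2021). The example in Theorem 7(b) embeds the devil's staircase of Hubbard (1978) and Bak and Bruinsma (1982).

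## 8 Conclusion

For almost every system, the regret in model (1) drops from $\tilde O(\sqrt T)$ to $O(\log^3T)$, and the worst-case rate is preserved. Two questions remain. The best power of the logarithm lies between one and three. Also, our proof that $K(\theta)$ is finite gives no estimate of its size, and a tail bound on $K$ for random systems would make the result quantitative.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bak, P., Bruinsma, R. (1982). One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* 49.
- Bell, J., Smertnig, D. (2021). Noncommutative rational Pólya series. *Selecta Math.* 27.
- Choi, S., Sattar, Y., Jedra, Y., Fazel, M., Dean, S. (2025). Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208.
- Clerici, G., Laforgue, P., Cesa-Bianchi, N. (2024). Linear bandits with memory. *TMLR*.
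- Contreras, G. (2016). Ground states are generically a periodic orbit. *Invent. Math.* 205.
- Dani, V., Hayes, T., Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Evans, L., Gariepy, R. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Gao, R., Shen, W., Zhang, R. (2025). Typicality of periodic optimization over an expanding circle map. Preprint.
- Hao, Z., Koval, I., Li, Z. (2026). Prevalence of the periodicity of maximizing measures. arXiv:2611.34744.
- Hubbard, J. (1978). Generalized Wigner lattices in one dimension and some applications to TCNQ salts. *Phys. Rev. B* 17.
- Hunt, B., Ott, E. (1996). Optimal periodic orbits of chaotic systems. *Phys. Rev. Lett.* 76.
- Hwang, T., Choi, H., Ann, H., Oh, M. (2026). Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.
- Jenkinson, O. (2019). Ergodic optimization in dynamical systems. *Ergodic Theory Dynam. Systems* 39.
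- Kalman, R. (1963). Mathematical description of linear dynamical systems. *SIAM J. Control* 1.
- Kirschner, J., Krause, A. (2018). Information directed sampling and bandits with heteroscedastic noise. *COLT*.
- Kirschner, J., Lattimore, T., Vernade, C., Szepesvári, C. (2021). Asymptotically optimal information-directed sampling. *COLT*.
- Lale, S., Azizzadenesheli, K., Hassibi, B., Anandkumar, A. (2020). Logarithmic regret bound in partially observable linear dynamical systems. *NeurIPS*.
- Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Liu, J., Jia, H. (2026). Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659.
- Lothaire, M. (1983). *Combinatorics on Words*. Addison-Wesley.
- Rusmevichientong, P., Tsitsiklis, J. (2010). Linearly parameterized bandits. *Math. Oper. Res.* 35.
- Russo, D., Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
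- Russo, D., Van Roy, B. (2014). Learning to optimize via information-directed sampling. *NeurIPS*.
- Sattar, Y., Jedra, Y., Dean, S. (2025). Learning linear dynamics from bilinear observations. *ACC*.
- Wang, J., Lee, B., Ziemann, I., Matni, N. (2025). Logarithmic regret for nonlinear control. arXiv:2501.10261.

---

# Appendix

## A Problem Formulation: Proof of Proposition 1

(a) Replace $u$ by the $N$-periodic sequence that agrees with it on $[0,N)$. At lag $k$, at most $k$ terms of the sum change, each by at most $2p\|G_k\|$. The sum for the periodic sequence is at most $NJ$.

(b) Put $\psi_t(u)=\sup_{j\ge0}\sum_{s=t-j}^{t-1}(f_s-J)$. By (a), $\psi_t\in[0,c_0]$. We have $\psi_{t+1}-\psi_t\ge f_t-J$, and both sides have mean zero under an optimal law. So they are equal almost surely. Summing over $t$ gives the claim almost surely, and continuity of the $f_t$ extends it to the support.

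(c) Combine (a) and (b) with $\sum_{t<T}|f_t-m_t|\le c_0/2$. ∎

## B The Price of Information: Proof of Theorem 4

In this section, $\lesssim$ and $O(\cdot)$ hide constants that may depend on $\theta$ and on a fixed optimal law $\mu$. They do not depend on $\mathcal C$ or on other laws.

### B.1 Generic Systems

**Lemma 1.** *Almost every $\theta\in\mathcal S$ has the following properties.*

- *(G1) $A$ is invertible, and $A^q$ has $n$ distinct eigenvalues for every $q\ge1$.*
- *(G2) For all letters $v_0,\dots,v_{n-1}$, the rows $v_t^\top CA^t$ are linearly independent.*
- *(G3) If $d=\sum_{k\ge0}A^kBe_k$ is a finite sum with $e_k\in\mathbb Z^p$ not all zero, then $[d,Ad,\dots,A^{n-1}d]$ is invertible.*
- *(G4) If $\mu,\nu$ are periodic laws and $J_\mu(\theta)=J_\nu(\theta)$, then $J_\mu\equiv J_\nu$ on $\mathcal S$.*

*Proof.* For periodic $\mu$, the function $J_\mu$ is rational. Each property therefore asks that countably many rational functions be nonzero at $\theta$. It suffices that none of them vanishes identically, which is clear for (G1) and (G4).

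For the other two, take $A=\mathrm{diag}(a_i)$, $B=\mathbf 1b^\top$ and $C=c\mathbf 1^\top$. The two determinants equal a Vandermonde determinant times $\prod_tv_t^\top c$ and $\prod_i\sum_ka_i^k\,b^\top e_k$, respectively. These are nonzero polynomials. ∎

Fix such a $\theta$. Let $a_i$ be the eigenvalues of $A$, and let $\Pi_i$ be the rank-one spectral projections. Both vary smoothly near $\theta$. Property (G2) gives $v^\top C\Pi_i\ne0$ for every letter $v$. Hence

$$|v^\top C\Pi_ix|\gtrsim\|\Pi_ix\|\ \text{ for all }x,\qquad\Pi_id\ne0\ \text{ for every }d\text{ as in (G3)}.\tag{6}$$

The derivatives of $f_\theta(u)$ in $\theta$, up to order two, are locally bounded uniformly in $u$. Suppose $\Psi$ is a supremum of functions that are bilinear in $(B,C)$ and locally uniformly bounded in $C^2$. The function $J$ is an example. Then $\Psi$ is convex in $B$ and convex in $C$. Locally, it becomes jointly convex after adding a multiple of $\|\theta\|^2$.

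Alexandrov's theorem states that a convex function has a second-order expansion almost everywhere (Evans and Gariepy, 1992, §6.4). So $\Psi$ has such an expansion on a Borel set of full measure, whose points we call *regular*. We will use the following consequence: a nonnegative function that vanishes at $\theta$ and has such an expansion there is $O(\|h\|^2)$ at $\theta+h$.

**Lemma 2.** *Let $(y,z)$ be a Lebesgue density point of a Borel set $E\subset\mathbb R^a\times\mathbb R^b$. There are finite sets $Y,Z$ with $Y\times Z\subset E$ such that $\mathrm{conv}\,Y\times\mathrm{conv}\,Z$ is a neighborhood of $(y,z)$.*

*Proof.* Choose $a+1$ balls in $\mathbb R^a$ such that any selection of one point from each has $y$ in the interior of its convex hull. Do the same around $z$. Shrink both configurations toward $(y,z)$ by a factor $s$, and sample one uniform point from each ball independently. Each of the finitely many pairs lies outside $E$ with probability $o(1)$ as $s\to0$. So some sample has all pairs in $E$. A factor of dimension zero is represented by its single point. ∎

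### B.2 Reduction to a Neighborhood

Call $(QAQ^{-1},QB,CQ^{-1})$ *similar* to $(A,B,C)$. Similar systems have the same reward function. By (G2) and (G3), $\theta$ is observable and controllable. Hence every system of the same dimension with the same Markov parameters is similar to $\theta$, and no system of smaller dimension has these Markov parameters (Kalman, 1963).

Fix a neighborhood $\mathcal O$ of $\theta$. There is $\delta_0>0$ such that every $\theta'\in\Theta$ with $\sum_k\|G_k'-G_k\|_F^2<\delta_0$ is similar to a point of $\mathcal O$. Otherwise, by compactness, a sequence of counterexamples would converge to a system similar to $\theta$. Applying that one change of basis would move the tail of the sequence into $\mathcal O$.

Under the i.i.d. uniform law $\nu$, we have $I_\nu(\theta,\theta')=\sum_k\|G_k'-G_k\|_F^2$ and $\Delta_\nu(\theta')\le\max_\Theta J$. This proves (4) if the sum is at least $\delta_0$ for some $\theta'\in\mathcal C$.

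It remains to prove (4) for finite subsets $\mathcal C$ of an arbitrarily small neighborhood of $\theta$ in $\mathcal S$.

### B.3 Some Ergodic Optimal Law Is Aperiodic

Let $W$ be a set of words of length $n+1$, and let $U$ be the set of letters they use. Let $Y_W\subset\Omega$ consist of the sequences all of whose subwords of length $n+1$ lie in $W$. Define

$$N_B=\{\dot B:f_{(A,\dot B,C)}=0\text{ on }Y_W\},\qquad N_C=\{\dot C:v^\top\dot C=0\text{ for all }v\in U\},$$

and $\mathcal L=\{0\}\times N_B\times N_C$. All systems in the *leaf* $\theta+\mathcal L$ have the same reward function on $Y_W$. Also let

$$\mathcal G=\{(ZA-AZ,\,ZB,\,-CZ):Z\in\mathbb R^{n\times n}\}$$

be the space of directions tangent to changes of basis.

**Lemma 3.** *Let $\theta$ satisfy (G1)–(G3). Let $\mu$ be an ergodic law that is not periodic, let $X$ be its support, and let $W$ be the set of words of length $n+1$ occurring in $X$. If the directional derivative $\partial_hf_\theta$ vanishes on $X$, then $h\in\mathcal G+\mathcal L$.*

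*Proof.* Write $h=(\dot A,\dot B,\dot C)$. Consider the extended system with state $y=(x,\dot x)$. On letter $v$, it outputs $v^\top(C\dot x+\dot Cx)$ and moves to $(Ax+Bv,\ A\dot x+\dot Ax+\dot Bv)$. Both maps are affine in $y$. For $u\in X$, starting from $y(u)=(x_0(u),\partial_hx_0(u))$ and playing $u_0,u_1,\dots$ gives only zero outputs.

*Step 1: words that can be concatenated freely.* For a word $\mathsf w$ occurring in $X$, let $\mathcal A(\mathsf w)$ be the affine hull of

$$\{y(u):u\in X,\ u_0u_1\cdots\text{ begins with }\mathsf w\}.$$

Fix $\mathsf w$ for which this hull has the least dimension. Call a nonempty word $\gamma$ a *return word* if $\gamma\mathsf w$ occurs in $X$ and begins with $\mathsf w$. Then $\mathcal A(\gamma\mathsf w)\subset\mathcal A(\mathsf w)$, and minimality forces equality.

From each point generating $\mathcal A(\gamma\mathsf w)$, playing $\gamma$ gives zero outputs and ends in $\mathcal A(\mathsf w)$. Since the maps are affine, the same holds from every point of $\mathcal A(\mathsf w)$. Consequently, *every* concatenation of return words gives zero outputs from $\mathcal A(\mathsf w)$, even if it does not occur in $X$.

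A typical sequence of $\mu$ contains each word of $X$ infinitely often at positive times. So one of its tails is a concatenation of return words, and some return word $\gamma_3$ contains all letters of $U$. Pairwise commuting words are powers of a single word (Lothaire, 1983, §1.3). Since $\mu$ is not periodic, there are return words with $\gamma_1\gamma_2\ne\gamma_2\gamma_1$.

*Step 2: identifying $A$ and $C$.* Start at one point of $\mathcal A(\mathsf w)$. Play either $\gamma_1\gamma_2$ or $\gamma_2\gamma_1$, and then play $\gamma_3\gamma_3\cdots=v_0v_1\cdots$. After the two prefixes, the states differ by $(d,\partial_hd)$, where $d=d(\theta)$ has the form in (G3). Subtracting the subsequent outputs gives

$$\partial_h\big(v_k^\top CA^kd\big)=0\qquad(k\ge0).$$

Fix $v\in U$ and put $\alpha_i=v^\top C\Pi_id$, which is nonzero by (6). We have $v_k=v$ along an arithmetic progression with difference $q=|\gamma_3|$. Along this progression,

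$$\sum_ia_i^k\Big(\partial_h\alpha_i+k\,\alpha_i\frac{\partial_ha_i}{a_i}\Big)=0.$$

The numbers $a_i^q$ are distinct and nonzero, so the sequences $a_i^k$ and $ka_i^k$ are linearly independent on the progression. Thus $\partial_ha_i=0$ and $\partial_h\alpha_i=0$. It follows that $\partial_h(v^\top CA^kd)=0$ for all $k\ge0$ and all $v\in U$.

Let $Q=[d,Ad,\dots,A^{n-1}d]$ and $Z=(\partial_hQ)Q^{-1}$. The companion matrix $Q^{-1}AQ$ depends only on the $a_i$, so its derivative vanishes. This says $\dot A=ZA-AZ$. Likewise, $\partial_h(v^\top CQ)=0$ says $v^\top(\dot C+CZ)=0$.

Directions in $\mathcal G$ do not change $f_\theta$. After subtracting one, we may therefore assume $\dot A=0$ and $\dot C\in N_C$. The hypothesis now reads $f_{(A,\dot B,C)}=0$ on $X$.

*Step 3: passing from $X$ to $Y_W$.* For each word of $W$, choose a state from which $(A,\dot B,C)$ gives zero outputs along that word. Given $u\in Y_W$, let $x_t$ be the state chosen for $u_t\cdots u_{t+n}$. Both $Ax_t+\dot Bu_t$ and $x_{t+1}$ give zero outputs along $u_{t+1}\cdots u_{t+n}$. By (G2), they are equal. The sequence $(x_t)$ is bounded, so $x_t=\sum_{k\ge1}A^{k-1}\dot Bu_{t-k}$. Hence $f_{(A,\dot B,C)}(u)=0$, and $\dot B\in N_B$. ∎

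**Lemma 4.** *Fix $W$. For almost every $\theta$, every optimal law $\mu$ supported in $Y_W$ satisfies*

$$\Delta_\mu(\theta+h_0+h_1)\lesssim\|h_1\|^2\qquad\text{for all small }h_0\in\mathcal L\text{ and all small }h_1.$$

*Proof.* Let $E$ be the Borel set of regular points of $J$ that have an optimal law supported in $Y_W$. We first show that almost every point of $E$ is a density point of $E$ within its own leaf.

The space $N_B$ is the kernel of the quadratic form $\sum_j2^{-j}f_{(A,\dot B,C)}(u^j)^2$, where $(u^j)$ is dense in $Y_W$. So $N_B$ depends measurably on $\theta$, and the set of exceptions is measurable. Moreover, $N_B$ depends only on $A$ and on the component of $C$ orthogonal to $N_C$. Fix these, and then fix the component of $B$ orthogonal to $N_B$. The remaining coordinates describe exactly one leaf. The Lebesgue density theorem and Fubini's theorem give the claim.

At such a density point $\theta$, Lemma 2 supplies systems $\theta_{ij}=(A,B_i,C_j)\in E$ in the leaf, with $\mathrm{conv}\{B_i\}\times\mathrm{conv}\{C_j\}$ a neighborhood of $(B,C)$ in the leaf. Let $\nu$ be optimal for $\theta_{ij}$ and supported in $Y_W$. Then

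$$J(\theta_{ij})=J_\nu(\theta_{ij})=J_\nu(\theta)\le J_\mu(\theta)=J_\mu(\theta_{ij}).$$

So the nonnegative function $\Delta_\mu$ vanishes at each regular point $\theta_{ij}$. It is also convex in $B$ and in $C$. Therefore

$$\Delta_\mu(\theta+h_0+h_1)\le\max_{i,j}\Delta_\mu(\theta_{ij}+h_1)\lesssim\|h_1\|^2.\qquad∎$$

**Proof of (4) in this case.** Discard the null sets of Lemma 4 for the finitely many $W$. Let $\mu$ be ergodic, optimal and aperiodic, with $X$ and $W$ as in Lemma 3. Let $\mathcal H$ be a linear complement of $\mathcal G+\mathcal L$. By Lemma 3, $\|\partial_hf_\theta\|_{L^2(\mu)}\gtrsim\|h\|$ on $\mathcal H$.

Consider the map that sends $(Z,h_0,h_1)\in\mathbb R^{n\times n}\times\mathcal L\times\mathcal H$ to the system $\theta+h_0+h_1$ after the change of basis $e^Z$. Its derivative at zero is onto. Hence every $\theta'$ near $\theta$ is similar to some $\theta+h_0+h_1$ with $h_0,h_1$ small. On $X$,

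$$f_{\theta'}-f_\theta=f_{\theta+h_0+h_1}-f_{\theta+h_0}=\partial_{h_1}f_\theta+O\big(\|h_1\|(\|h_0\|+\|h_1\|)\big).$$

In a small enough neighborhood, this and Lemma 4 give $I_\mu(\theta,\theta')\gtrsim\|h_1\|^2\gtrsim\Delta_\mu(\theta')$. So $\nu=\mu$ satisfies (4). ∎

### B.4 All Ergodic Optimal Laws Are Periodic

Fix a periodic law $\mu$ of period $q$. Let $P$ be the finite set of $q$-periodic sequences whose law $\nu$ satisfies $J_\nu\equiv J_\mu$.

Call $t$ a *defect* of $u$ if the word $u_{t-q}\cdots u_t$ occurs in no sequence of $P$. If $[s,s']$ has no defects, then $u$ agrees on $[s-q,s']$ with a single sequence of $P$. For a law $\nu$, let $\eta(\nu)$ be the probability that $0$ is a defect, and put $F_\nu=J_\mu-J_\nu$.

**Lemma 5.** *For almost every $\theta$ at which $\mu$ is optimal, there is $c$ such that, for all ergodic $\nu$ and all $\theta'$ near $\theta$,*

$$\tfrac18F_\nu(\theta)-c\,\eta(\nu)\|A'-A\|^2\le F_\nu(\theta')\le4F_\nu(\theta)+c\,\eta(\nu)\|A'-A\|^2.\tag{7}$$

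*Proof.* Cut a typical sequence of $\nu$ at its defects. On a piece without defects, the total reward differs from $J_\mu$ times the length by $O(1)$. The difference comes from one incomplete period and from the geometrically decaying effect of earlier actions. The same estimate holds for the first two derivatives in $\theta$. Each defect itself contributes $O(1)$. Averaging gives, on compact subsets of $\mathcal S$,

$$\|F_\nu\|_{C^2}\lesssim\eta(\nu).\tag{8}$$

In particular, the case $\eta(\nu)=0$ is trivial. Let $\Psi$ be the supremum of the zero function and all $-F_\nu/\eta(\nu)$ with $\nu$ ergodic and $\eta(\nu)>0$. By (8), §B.1 applies to $\Psi$. It vanishes wherever $\mu$ is optimal.

By Fubini's theorem, almost every such $\theta$ is a density point of the regular zeros of $\Psi$ within the slice where $A$ is fixed. Lemma 2 and separate convexity then give $\Psi(\theta')\le\max_{i,j}\Psi(A',B_i,C_j)\le c_1\|A'-A\|^2$. That is,

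$$F_\nu(\theta')+c_1\eta(\nu)\|A'-A\|^2\ge0\tag{9}$$

whenever $A',B',C'$ are each within some distance $2r$ of $A,B,C$.

Now let them be within distance $r$, and put $H=A'-A$. Apply (9) at $(A\pm2H,B,C)$ and expand using (8). This bounds the absolute derivative of $F_\nu$ at $\theta$ in the direction $(H,0,0)$ by $F_\nu(\theta)/2+O(\eta(\nu)\|H\|^2)$. Expanding once more,

$$|F_\nu(A',B,C)-F_\nu(\theta)|\le\tfrac12F_\nu(\theta)+O(\eta(\nu)\|H\|^2).$$

An affine function that is nonnegative on a ball stays between $1/2$ and $3/2$ times its central value on the ball of half the radius. Apply this to the left side of (9), first in $B'$ and then in $C'$. Its value at $\theta'$ lies between $1/4$ and $9/4$ times its value at $(A',B,C)$. Together with the last display and $F_\nu(\theta)\ge0$, this gives (7). ∎

Discard the null sets of Lemma 5 for the countably many periodic laws. Suppose all ergodic optimal laws of $\theta$ are periodic, and let $\mu$ be one of them.

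By (G4), any other ergodic optimal law $\nu$ has $J_\nu\equiv J_\mu$. Evaluate this identity at $A=aI$, with $CB$ having a single nonzero entry at $(i,i)$, and compare the coefficients of $a^{q-1}$. This gives $\mathbb E_\nu[u_{0,i}u_{-q,i}]=1$ for every $i$, so $\nu$ has period $q$. By ergodic decomposition, **every optimal law of $\theta$ has $\eta=0$.**

**Lemma 6.** *Let $\theta'$ and $\theta''$ be close enough to $\theta$, and let $a_i''$ be the eigenvalue of $A''$ near $a_i$. If $\nu$ is ergodic and optimal for $\theta'$, then*

$$I_\nu(\theta,\theta'')\gtrsim\eta(\nu)\max_i|a_i''-a_i|^2.$$

*Proof. Step 1: defects come in bounded clusters.* Put $\bar q=2nq+1$. We claim that there are $N$ and a neighborhood of $\theta$ with the following property. For every sequence in the support of an optimal law of a system in that neighborhood, every interval of length $N$ contains $\bar q$ consecutive times without defects.

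Otherwise there are systems tending to $\theta$, with counterexample intervals whose lengths tend to infinity. A limit of the empirical measures along these intervals is a law with $\eta\ge1/\bar q$. By Proposition 1(b), it is optimal for $\theta$. This is a contradiction.

Assume $\eta(\nu)>0$, and let $u$ be typical for $\nu$. A *run* is a maximal interval without defects of length at least $\bar q$. List the runs at positive times as $[s_j,s_j']$. Consecutive runs are separated by fewer than $N$ times, so runs have frequency at least $\eta(\nu)/N$. Let $\bar u^j\in P$ agree with $u$ on $[s_j-q,s_j']$, and put

$$d_j=x_{s_j}(u)-x_{s_j}(\bar u^j),$$

with states computed under $\theta$.

*Step 2: clusters excite every mode.* Let $u^*$ equal $\bar u^j$ through time $s_j'$ and equal $u$ afterwards. Then

$$d_{j+1}=A^{s_{j+1}-s_j}d_j+d^*,\qquad d^*=\sum_{k\ge0}A^kBe_k,$$

where $e_k$ is the value of $u^*-\bar u^{j+1}$ at time $s_{j+1}-1-k$.

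The sequence $(e_k)$ is eventually $q$-periodic. It is nonzero, because $u^*$ has a defect at $s_j'+1<s_{j+1}$. With $e_k=0$ for $k<0$, the vector $(I-A^q)d^*=\sum_kA^kB(e_k-e_{k-q})$ therefore has the form in (G3). By (6), $\Pi_id^*\ne0$ for every $i$. The set $P$ is finite and the gaps are shorter than $N$, so $d^*$ belongs to a finite set that does not depend on $\nu$. Since $|a_i|<1$,

$$\|\Pi_id_j\|+\|\Pi_id_{j+1}\|\gtrsim1\qquad\text{for all }i,j.\tag{10}$$

*Step 3: an excited mode reveals its eigenvalue.* The times $s_j+kq$, for $0\le k\le2n$, lie in run $j$ and carry the same letter $v$. Under $\theta$, the values of $f_t$ at these times are

$$y_k=\text{const}+\sum_ia_i^{qk}\,v^\top C\Pi_id_j.$$

The values $y_k''$ under $\theta''$ are a constant plus a linear combination of the $(a_i'')^{qk}$. Let $\chi(z)=(z-1)\prod_i\big(z-(a_i'')^q\big)=\sum_{l=0}^{n+1}\chi_lz^l$. This polynomial annihilates $y''$, so

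$$\sum_l\chi_l(y_{k+l}-y''_{k+l})=\sum_ia_i^{qk}\,\chi(a_i^q)\,v^\top C\Pi_id_j\qquad(0\le k<n).$$

By (G1), the Vandermonde matrix $(a_i^{qk})$ is invertible, and $|\chi(a_i^q)|\gtrsim|a_i''-a_i|$ for $\theta''$ near $\theta$. The coefficients $\chi_l$ are bounded. Using (6), we obtain for every $i$

$$\sum_{k=0}^{2n}(y_k-y_k'')^2\gtrsim|a_i''-a_i|^2\,\|\Pi_id_j\|^2.$$

Sum over the runs, apply (10), and divide by the elapsed time. ∎

**Proof of (4) in this case.** For $\theta'$ near $\theta$, the matrix $Q=\sum_i\Pi_i\Pi_i'$ is real and close to $I$, and $QA'Q^{-1}=\sum_ia_i'\Pi_i$. After this change of basis, every $\theta'\in\mathcal C$ is still near $\theta$ and satisfies $\|A'-A\|\lesssim\max_i|a_i'-a_i|$.

Put $\delta=\max_{\theta'\in\mathcal C}\|A'-A\|$. Choose an ergodic optimal law for each member of $\mathcal C$. Let $\nu$ be the chosen law with the largest defect frequency $\eta$. Inequality (7) has three consequences.

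1. Its lower bound, applied to the law chosen for $\theta''\in\mathcal C$, gives $\Delta_\mu(\theta'')\le c\eta\delta^2$.
2. At the system for which $\nu$ is optimal we have $F_\nu\le0$. So the lower bound also gives $F_\nu(\theta)\le8c\eta\delta^2$.
3. The upper bound then gives $F_\nu(\theta'')\le33c\eta\delta^2$ for every $\theta''\in\mathcal C$.

Hence $\Delta_\nu=\Delta_\mu+F_\nu\le34c\eta\delta^2$ on $\mathcal C$. By Lemma 6, $\max_{\theta''\in\mathcal C}I_\nu(\theta,\theta'')\gtrsim\eta\delta^2$. This proves (4) and completes the proof of Theorem 4. ∎

## C Regret Analysis

### C.1 Proof of Proposition 5

A completed block has $N\varepsilon\ge1/2$ or $\sum_t\|\tilde v_t\|_{V^{-1}}^2\ge1/2$. The first case occurs at most $2\varepsilon T=2\log^2T$ times. In the second, $\det V$ grows by a factor of at least $3/2$, because $\det(I+S)\ge1+\mathrm{tr}\,S$ for $S\succeq0$. Since $D^D\le\det V\le(D+T)^D$, this case occurs $O(D\log T)=O(\log^2T)$ times.

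For a recorded round $t$ in a block starting at $\tau$, write

$$r_t=g_{\theta^\circ}^\top\tilde u_t+\zeta_t+e_t,\qquad\zeta_t=z_t+u_t^\top C\sum_{s=\tau}^{t-1}A^{t-1-s}w_s.$$

As $t-\tau\ge L$, we have $|e_t|\le O(T^{-2})(1+\|\xi_\tau\|)$. By (5) and Markov's inequality, $\sum_te_t^2\le1$ with probability $1-O(T^{-2})$.

Fix $\theta'\in\Theta^{\rm net}$. Put $\alpha_t=(g_{\theta'}-g_{\theta^\circ})^\top\tilde u_t$, $S=\sum_{t\in\mathcal I}\alpha_t\zeta_t$ and $Q=\sum_{t\in\mathcal I}\alpha_t^2$. The $\alpha_t$ of a block are fixed once it is drawn. In that block's contribution to $S$, the coefficient of $w_s$ has norm at most $\sqrt p\,\kappa\phi\sum_{t>s}|\alpha_t|\rho^{t-1-s}$. By Young's convolution inequality, the contribution is conditionally sub-Gaussian with variance proxy $\bar\sigma^2\sum\alpha_t^2$, the sum being over the block.

Thus $\exp\big((S-Q/8)/(4\bar\sigma^2)\big)$ is a supermartingale over blocks. Apply Ville's inequality and a union bound. With probability at least $1-T^{-2}$, after every block and for every $\theta'\in\Theta^{\rm net}$,

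$$S\le Q/8+4\bar\sigma^2\log(T^2|\Theta^{\rm net}|).$$

For $\theta'=\hat\theta$, least-squares optimality gives

$$Q\le2S+2\sum_t\alpha_te_t\le2S+Q/4+4.$$

So $Q\le16\bar\sigma^2\log(T^2|\Theta^{\rm net}|)+8$. Adding $D\|g_{\hat\theta}-g_{\theta^\circ}\|^2$ shows that $\theta^\circ\in\mathcal C$. ∎

### C.2 Proof of Proposition 6

Let $\nu$ be ergodic, and put $s_\nu=\int\|\tilde u_0\|_{V^{-1}}^2d\nu$. Cut a typical sequence into consecutive pieces, ending each piece when its weight first reaches one. Each piece, together with its $L$ preceding letters, is a block.

Let $\lambda$ be a limit point of the empirical distributions of these blocks, and let $\bar N=\mathbb E_\lambda N\le T$. Typicality gives

$$\bar N(s_\nu+\varepsilon)\le3,\qquad\mathbb E_\lambda\ell(b,\theta')=\bar N\big(\Delta_\nu(\theta')+O(T^{-2})\big).$$

Therefore

$$\mathrm{price}\le\frac{3\max_{\theta'\in\mathcal C}\Delta_\nu(\theta')}{s_\nu+\varepsilon}+O(T^{-1}).\tag{11}$$

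For $\theta',\theta''\in\mathcal C$, the Cauchy–Schwarz inequality gives

$$\sqrt{I_\nu(\theta',\theta'')}\le2\sqrt{\beta s_\nu}+O(T^{-2}).\tag{12}$$

Since $\theta^\circ\in\mathcal C$, the bound (12) also holds with $\theta''=\theta$. If $K(\theta)<\infty$, the law given by Theorem 4 thus has $\max_{\mathcal C}\Delta_\nu\le K(\theta)(8\beta s_\nu+O(T^{-4}))$. By (11), the price is at most $O(K(\theta)\beta)$.

For the other bound, let $\theta''$ maximize $J$ on $\mathcal C$, and let $\nu$ be ergodic and optimal for $\theta''$. For $\theta'\in\mathcal C$,

$$\Delta_\nu(\theta')\le J_\nu(\theta'')-J_\nu(\theta')\le2\sqrt{\beta s_\nu}+O(T^{-2}).$$

Since $s_\nu+\varepsilon\ge2\sqrt{s_\nu\varepsilon}$, (11) bounds the price by $O(\sqrt{\beta/\varepsilon})$. ∎

### C.3 Proof of Corollary 3

It suffices to consider large $T$. Play $H=\lceil\log^3T\rceil$ independent uniform letters. For $k\le\log T$, form

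$$\hat G_k=\frac1H\sum_{t=k}^{H-1}r_tu_tu_{t-k}^\top,$$

whose mean is $(1-k/H)G_k$. Changing one action changes the noiseless part of an entry by $O(1/H)$. Given the actions, the noise part is sub-Gaussian with proxy $\bar\sigma^2/H$. McDiarmid's inequality and a union bound give $\max_k\|\hat G_k-G_k\|=O(1/\log T)$ with probability $1-O(T^{-2})$.

Let $\hat n$ be the least dimension for which some member of $\Theta_{\hat n}$ matches all these estimates within $(\log T)^{-1/2}$. Take $\hat n=1$ if there is none. Run Algorithm 1 with $\Theta_{\hat n}$ on the remaining rounds.

Let $n_0\le n$ be the least dimension for which some $\theta_0\in\Theta_{n_0}$ has the true Markov parameters. By compactness, each class of smaller dimension is at positive distance from the truth on finitely many Markov parameters. Hence $\hat n=n_0$ on the event above, once $T$ is large.

The analysis in §5 applies with $\theta^\circ$ taken next to $\theta_0$. It uses the true realization only through the Markov parameters and the noise bounds, and the warm-ups absorb the effect of earlier actions. The initial phase costs $O(H)$. The failure event costs $O(\sqrt{\log T})$, by (5) and the Cauchy–Schwarz inequality. Finally, for almost every $\theta$, §B.2 gives $n_0=n$, and we may take $\theta_0=\theta$. ∎

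## D Lower Bounds: Proof of Theorem 7

Since $w_t=0$, the regret is the expectation of the nonnegative pseudo-regret $\mathrm{OPT}_T-\sum_tm_t$. We use three standard facts about the laws $\mathbb P,\mathbb P'$ of the history under two systems (Lattimore and Szepesvári, 2020, Chapters 14–15):

- The divergence is $\mathrm{KL}=\frac12\mathbb E\sum_t(m_t-m_t')^2$.
- The total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- Every event $E$ satisfies $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$.

### D.1 Part (a)

Let $\mathcal O$ consist of the systems $\theta=(a,b^\top,c)$ with $a\in(0,1/2)$ and $b,c\in(1,2)^2$. Then $J(\theta)=\|b\|_1\|c\|_1/(1-a)\le16/(1-a)$.

Put $y_t=|u_{t,1}-u_{t,2}|$ and $Y=\sum_ty_t$. We have $|c^\top u_t|\le\|c\|_1-y_t$ and $|x_t|\le\|b\|_1/(1-a)$. So $m_t\le J(\theta)-2y_t$, and the pseudo-regret under $\theta$ is at least $2Y-O(1)$.

Obtain $\theta'\in\Theta$ by adding $(4,-4)$ to both $b$ and $c$. The constant action $(1,-1)$ shows that $J(\theta')\ge49/(1-a)\ge J(\theta)+33$. Both $b^\top u_t$ and $c^\top u_t$ change by $\pm4y_t$, so $\sum_t|m_t'-m_t|\le c_1Y$ for a constant $c_1$. Hence the pseudo-regret under $\theta'$ is at least $33T-c_1Y-O(1)$. The rewards $m_t,m_t'$ are bounded, so also $\mathrm{KL}\le c_2\mathbb E_\theta Y$.

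Using the event $\{Y\ge T/c_1\}$, we obtain for large $T$

$$R_T(\theta)+R_T(\theta')\ge c_3Te^{-c_2\mathbb E_\theta Y}.$$

The left side is $O_\theta(T^\alpha)$. Therefore $\mathbb E_\theta Y\ge(1-\alpha)c_2^{-1}\log T-O_\theta(1)$, which proves (a). ∎

### D.2 Part (b)

*Step 1: the optimal reward.* For $h\in[0,2]$, take

$$A=\begin{pmatrix}0&0\\0&1/2\end{pmatrix},\qquad B=I,\qquad C=\begin{pmatrix}4&0\\2h-2&-1/2\end{pmatrix}.$$

With $u_t=(s_t,v_t)$, the reward is

$$f_t=4s_ts_{t-1}+(2h-2)v_ts_{t-1}-\sum_{k\ge1}2^{-k}v_tv_{t-k}.$$

If $s_t\ne s_{t-1}$ in a word, negate all actions from time $t$ on. This gains 8 from the first term and loses at most $4+2\sum_kk2^{-k}=8$ from the others. So some optimal word has $s\equiv1$. By Proposition 1(c), we may restrict to $s\equiv1$ when computing $J$.

Write $v_t=2y_t-1$, and put $\omega=\mathbb E_\nu y_0$ and $N_l=y_1+\dots+y_l$. Then

$$J_\nu=5-2h+4(h\omega-\mathcal E),\qquad\mathcal E=\sum_{k\ge1}2^{-k}\,\mathbb E_\nu[y_0y_{-k}]=\sum_{l\ge1}2^{-l-1}\,\mathbb E_\nu\binom{N_l}2.$$

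The last equality uses $2^{-k}=\sum_{l>k}(l-k)2^{-l-1}$.

For integers $N\ge0$ we have $\binom N2=\int_0^N\lfloor y\rfloor\,dy$. Jensen's inequality gives $\mathbb E_\nu\binom{N_l}2\ge\int_0^{l\omega}\lfloor y\rfloor\,dy$. Equality holds for all $l$ when $y_t=\lfloor(t+1)\omega+\varphi\rfloor-\lfloor t\omega+\varphi\rfloor$ with $\varphi$ uniform on $[0,1)$. Hence

$$J=5-2h+4j(h),\qquad j(h)=\max_{\omega\in[0,1]}\Big(h\omega-\int_0^\omega\Phi\Big),\qquad\Phi(\omega)=\sum_{l\ge1}l2^{-l-1}\lfloor l\omega\rfloor.$$

On $(0,1)$, the function $\Phi$ is increasing and right-continuous, with values in $[0,2]$. At a reduced fraction $\omega$ with denominator $q$, it jumps by at least $q2^{-q-1}$. The convex function $j$ has slope $\omega$ on $[\Phi(\omega-),\Phi(\omega)]$.

*Step 2: hard pairs are dense.* Let $\mathcal K$ be the closure of $\Phi((0,1))$, and let $\mathcal V\subset\mathcal K$ be nonempty and relatively open. By right-continuity, $\mathcal V$ contains $\mathcal K\cap[\Phi(\omega'),\Phi(\omega'')]$ for some $\omega'<\omega''$.

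Choose a reduced fraction $r_0/q_0\in(\omega',\omega'')$ and positive integers $r_1,q_1$ with $r_1q_0-r_0q_1=1$. The fractions $\omega_k=(r_1+kr_0)/(q_1+kq_0)$ are reduced and decrease to $r_0/q_0$. For large $k$, put

$$q=q_1+kq_0,\qquad h_-=\Phi(\omega_{k+1}-),\qquad h_+=\Phi(\omega_k),\qquad\delta=h_+-h_-.$$

Then $h_\pm\in\mathcal V$. The constants below may depend on $q_0$ but not on $k$.

The fractions $\omega_{k+1}$ and $\omega_k$ are Farey neighbors at distance $1/(q(q+q_0))$. So $[\omega_{k+1},\omega_k]$ contains no fraction with denominator below $q$. It follows that

$$q2^{-q-1}\le\delta\le\sum_{l\ge q}l2^{-l-1}(1+l/q^2)\lesssim q2^{-q}.$$

At each end of $[h_-,h_+]$, the function $j$ is affine on an interval of length at least $q2^{-q-q_0-1}\gtrsim\delta$. The two slopes differ by $1/(q(q+q_0))$. With $\bar h=(h_++h_-)/2$, convexity gives

$$j(h_+)+j(h_-)-2j(\bar h)=\int_0^{\delta/2}\big(j'(h_+-y)-j'(h_-+y)\big)\,dy\gtrsim\delta/q^2.$$

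Take $T=\lfloor1/(4\delta^2)\rfloor$, so that $q$ is of order $\log T$. The mean rewards under $h_\pm$ differ by at most $2\delta$ per round. Hence the total variation distance between the two histories is at most $1/2$.

For a fixed action sequence, the total reward is affine in $h$. Its two pseudo-regrets therefore sum to at least $\mathrm{OPT}_T(h_+)+\mathrm{OPT}_T(h_-)-2\,\mathrm{OPT}_T(\bar h)$. Integrate against the common part of the two laws of the history, and apply Proposition 1(c). For large $k$,

$$R_T(h_+)+R_T(h_-)\ge cT\delta/q^2-O(1)\ge c'\sqrt T/\log^2T.$$

*Step 3: one fixed system.* Let $\mathcal V_m$ be the set of $h\in\mathcal K$ such that $R_T(h)>\sqrt T/\log^3T$ for some $T\ge m$. For fixed $T$, the total variation bound shows that $R_T$ is continuous in $h$. So $\mathcal V_m$ is relatively open, and Step 2 shows that it is dense in $\mathcal K$. Since $\mathcal K$ is compact, Baire's theorem gives a point of $\bigcap_m\mathcal V_m$. This point defines the required system. ∎
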